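\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\title{Semi-global recovery of the null controllable regions of an uncertain plant by linear dynamic allocation and anti-windup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the largest set of plant states that linear dynamic allocation and linear anti-windup can recover for an uncertain plant with saturating actuators, and the least energy needed to do so. The plant and influence matrices depend on an unknown constant parameter in a compact set. A strictly proper controller that robustly stabilizes the unsaturated loop is given, and the controller and all added filters start at rest. When the plant state is measured, we prove that two stable linear time-invariant filters, which do not depend on the parameter, recover any compact set of pairs formed by a parameter value and a state that is null controllable \emph{for that value}. A prescribed compact, convex and symmetric part of the robust linear region of the given loop remains unsaturated. Outside an arbitrarily small neighborhood of that part, the actuator energy is arbitrarily close to the optimum for a known parameter. With output measurement, recovery and near-optimal energy hold on compact sets on which the initial output does not vanish. For a known exponentially unstable plant with measured state, recovery is compatible with an exactly unchanged small-signal response if and only if the actuators are redundant. These are existence results, and the order of the filters is not bounded.
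\end{abstract}

\section{Introduction}

In an over-actuated system, an allocator distributes the effort requested by a controller among the actuators \cite{JF}. A dynamic allocator can move the actuators in the kernel of the influence matrix without affecting the plant \cite{Z09}. An anti-windup compensator acts only after saturation has occurred \cite{ZT}. Both devices can therefore be added to an existing controller without changing its small-signal behavior.

Their joint design was studied in \cite{ALT21}. It was extended by Alves Lima and Tarbouriech \cite{ALT} to disturbances and to an influence matrix that depends on an unknown parameter $\theta$. As in \cite{GT}, the loop consists of linear blocks and the actuator deadzone. Linear matrix inequalities are used to enlarge an ellipsoidal estimate of the basin of attraction and to reduce a bound on the actuator energy. Since these conditions are only sufficient, they do not say how far such a loop can go.

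Two limits are evident. The basin cannot exceed the null controllable region $\mathcal N(\theta)$ of the actual plant. The energy cannot be less than that of the best open-loop control computed with knowledge of $\theta$. Three restrictions appear to keep the loop away from these limits: its blocks are linear and time-invariant, they do not depend on $\theta$, and the small-signal controller is imposed.

The classical results on reaching the first limit concern a known plant. Low-gain linear feedback recovers any compact set when there is no exponentially unstable mode \cite{LS,SSS}. For single-input plants with one or two poles, all exponentially unstable, saturated linear feedback recovers any compact subset of the null controllable region, and nonlinear laws are used for more general plants \cite{HL}. The anti-windup schemes of \cite{T99,GTZ} retain a given local controller and give large basins for exponentially unstable plants, but they are nonlinear.

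In this paper we show that, with filters of unrestricted order, both limits can be approached under all three restrictions together. We assume that $\theta$ is constant, that the given controller is strictly proper and robustly stabilizes the unsaturated loop, and that all states other than the plant state start at zero. With measured plant state, the results are as follows.
\begin{itemize}
\item[i)] One pair of linear filters recovers any compact subset of $\{(\theta,x_0):x_0\in\mathcal N(\theta)\}$. Each plant thus obtains its own region, which may be much larger than $\bigcap_\theta\mathcal N(\theta)$.
\item[ii)] A prescribed compact, convex and symmetric part of the robust linear region stays unsaturated. Away from it, the energy is as close as desired to the optimum for the actual $\theta$.
\item[iii)] For a known exponentially unstable plant, recovery with an exactly unchanged small-signal response is possible if and only if the actuators are redundant. One redundant direction suffices.
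\end{itemize}
A version for output measurement covers the initial states with nonzero output.

The proof uses the actuator deadzone to compute. The allocator turns the initial measurement into short pulses, which the anti-windup filter recirculates. In this way the loop evaluates a feedforward network that probes the plant, identifies it and generates a suitable control. The idea of time-multiplexing one nonlinearity through delay loops comes from \cite{App,Ste}, where the weights are set by time-varying masks and gains. Such gains are not available here. We replace them by repeated pulses at rationally independent times, in the spirit of pulse compression in radar, and the deadzone removes all the side lobes exactly. The approximation argument by ridge functions is classical \cite{Pin}.

The paper is organized as follows. Section~\ref{sec:pb} describes the loop and the problem. Section~\ref{sec:pre} collects preliminary results. Section~\ref{sec:main} contains the main theorems, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes.

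\medskip
\noindent\textbf{Notation.} The $i$th component of a vector $v$, or row of a matrix, is $v_{(i)}$, and $e_i$ is the $i$th unit vector. The symbol $|\cdot|$ is the maximum norm and the induced matrix norm. Signals vanish for $t<0$. The norms of $L_1$ and $L_\infty$ on $[0,\infty)$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $*$ is convolution. A \emph{filter} is a finite-dimensional, strictly proper, linear time-invariant system with a Hurwitz state matrix.

\section{Problem formulation}\label{sec:pb}

\subsection{Plant and controller description}

Consider the plant
\begin{equation}\label{plant}
\dot x_p=A_px_p+B_pM\sat(y_f),\qquad y_p=C_px_p,\qquad x_p(0)=x_0,
\end{equation}
with $x_p\in\reals^{n_p}$, $y_p\in\reals^{n_y}$ and actuator command $y_f\in\reals^{m_a}$. The influence matrix $M$ and the matrices $A_p,B_p,C_p$ depend continuously on a constant unknown parameter $\theta$ in a compact subset $\Theta$ of a Euclidean space. We write $B_\theta=B_pM$. The saturation is componentwise, with levels scaled to one, and the deadzone is
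\[
\varphi(y_f)=\sat(y_f)-y_f .
\]

The given controller and its allocator, if it has one, form the \emph{baseline}
\begin{equation}\label{base}
\dot x_b=A_bx_b+B_by_p,\qquad y_f=C_bx_b,\qquad x_b(0)=0\in\reals^{n_b}.
\end{equation}
The linear part of the controller and allocator of \cite{ALT} has this form when the controller has no feedthrough.

\begin{assump}\label{as}
For every $\theta\in\Theta$, the loop \eqref{plant}--\eqref{base} without saturation is exponentially stable.
\end{assump}

This assumption holds throughout, except in Corollary~\ref{cor:iff}. It implies that $(A_p,B_\theta)$ is stabilizable and that $(C_b,A_b)$ is detectable. The \emph{linear region} $\mathcal L(\theta)$ is the set of $x_0$ for which the loop without saturation satisfies $\|y_f\|_\infty<1$. It is open, convex and symmetric.

\subsection{Dynamic allocation function and anti-windup description}

Fix a matrix $E$ such that $A_b-EC_b$ is Hurwitz, as in observer-based anti-windup \cite{Kot}. Fix also a nonzero vector $\nu\in\reals^{m_a}$. After scaling $\nu$ and renumbering the actuators, $\nu_{(1)}=|\nu|=1$. We replace \eqref{base} by
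\begin{equation}\label{aug}
\begin{aligned}
\dot x_b&=A_bx_b+B_by_p+E\big(\varphi(y_f)+v_{aw}\big),&\qquad v_a&=\mathcal F(s)\,y_p,\\
y_f&=C_bx_b+\nu v_a+v_{aw},& v_{aw}&=\AW(s)\,\varphi(y_f).
\end{aligned}
\end{equation}
The allocation filter $\mathcal F$ has a scalar output. Both $\mathcal F$ and the anti-windup filter $\AW$ start at rest and are independent of $\theta$.

\begin{remark}\label{rem:inv}
For an over-actuated plant, one takes $\nu$ in the kernel of the nominal influence matrix. If $B_\theta\nu=0$, then $(x_p,x_b)$ follows the baseline response exactly until the first saturation, whatever the two filters are.
\end{remark}

\subsection{Closed-loop system and problem formulation}

A measurable input $u$ \emph{steers} $x_0$ if $\|u\|_\infty\le1$ and the solution of $\dot x_p=A_px_p+B_\theta u$ from $x_0$ tends to zero. The null controllable region $\mathcal N(\theta)$ is the set of states that can be steered. For a fixed weight $W\succ0$ and a pair $z=(\theta,x_0)$, let
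\[
J(u)=\int_0^\infty u^\top Wu\,dt,\qquad J^*(z)=\inf\{J(u):u\text{ steers }x_0\},\qquad \eta(z)=C_px_0 .
\]
We write $-z=(\theta,-x_0)$ and $\mathcal N=\{z:x_0\in\mathcal N(\theta)\}$. The pair $z$ is \emph{recovered} if the whole state of \eqref{plant}, \eqref{aug} tends to zero. The problem is to choose $\mathcal F$ and $\AW$ so that a given compact subset of $\mathcal N$ is recovered with energy close to $J^*$, while the baseline behavior is retained on a given part of the linear region.

We shall use
\begin{equation}\label{Q}
\mathcal F=\kappa Q+\mathcal R,\qquad Q(s)=\begin{bmatrix}(s+1)^{-d}&(s+1)^{-2d}&\cdots&(s+1)^{-n_yd}\end{bmatrix},\qquad d=2n_p+n_b,
\end{equation}
where $\kappa>0$ and the filter $\mathcal R$ is to be designed. Let $(A_s,B_s,C_s)$ be a minimal realization of $Q$, with state $x_s$. With $x=(x_p,x_b,x_s)$, $r=\mathcal R(s)y_p$ and $\psi=\varphi(y_f)$, the loop reads
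\begin{equation}\label{cl}
\dot x=\bA x+\bB(\psi+v_{aw})+\bB_rr,\qquad y_f=\bC x+\nu r+v_{aw},\qquad x(0)=(x_0,0,0),
\end{equation}
where $\bC=\begin{bmatrix}0&C_b&\kappa\nu C_s\end{bmatrix}$ and
\[
\bA=\begin{bmatrix}A_p&B_\theta C_b&\kappa B_\theta\nu C_s\\ B_bC_p&A_b&0\\ B_sC_p&0&A_s\end{bmatrix},\qquad
\bB=\begin{bmatrix}B_\theta\\E\\0\end{bmatrix},\qquad
\bB_r=\begin{bmatrix}B_\theta\nu\\0\\0\end{bmatrix}.
\]
We always take $\kappa$ so small that $\bA$ is Hurwitz on $\Theta$. By compactness, $e^{\bA t}$ then decays exponentially, uniformly in $\theta$. Note that $\bC x(0)=0$.

For a continuous signal $v$ with compact support, define $x[z,v]$ and $\ell[z,v]$ by the linear equations
\begin{equation}\label{lin}
\dot x=\bA x+\bB v,\qquad x(0)=(x_0,0,0),\qquad \ell[z,v]=\bC x+v .
\end{equation}
The plant input in \eqref{lin} is $\ell[z,v]$. We call $v$ \emph{admissible} for $z$ if $\|\ell[z,v]\|_\infty<1$. In that case $\ell[z,v]$ steers $x_0$. The admissible signals form a convex set, and $J(\ell[z,v])$ is convex in $v$.

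\section{Preliminary results}\label{sec:pre}

The first lemma gathers standard facts (see \cite{HL,SSS}). Let $\Pi$ be the spectral projection of $A_p$ associated with its eigenvalues in the open right half-plane.

\begin{lem}\label{lem:mom}
The function $J^*$ is finite on $\mathcal N$. If $u$ steers $x_0$, then
\begin{equation}\label{mom}
\Pi x_0=-\int_0^\infty e^{-A_pt}\,\Pi B_\theta u(t)\,dt .
\end{equation}
Conversely, if \eqref{mom} holds with $\|u\|_\infty\le1$ and $J(u)<\infty$, then $z\in\mathcal N$ and $J^*(z)\le J(u)$.
\end{lem}

\begin{proof}
Finiteness follows by switching to a stabilizing state feedback once $x_p$ is small. Identity \eqref{mom} follows from $e^{-A_pt}\Pi x_p(t)\to0$.

For the converse, $\Pi x_p(T)=-\int_0^\infty e^{-A_pt}\Pi B_\theta u(T+t)\,dt$ tends to zero because $u\in L_2$. For $0<\alpha\le1$, let $P_\alpha$ be the stabilizing solution of
\[
A_p^\top P+PA_p-PB_\theta W^{-1}B_\theta^\top P+\alpha I=0 .
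\]
As $\alpha\downarrow0$, it decreases to a solution $P_0\succeq0$ for $\alpha=0$, whose kernel is $A_p$-invariant. On the quotient by this kernel, the Lyapunov equation for $P_0^{-1}$ and stabilizability force all eigenvalues into the open right half-plane. Thus $P_0$ vanishes on $\ker\Pi$. Hence $V=x_p(T)^\top P_\alpha x_p(T)$ is arbitrarily small if $T$ is large and then $\alpha$ is small. After time $T$, apply $u=-W^{-1}B_\theta^\top P_\alpha x_p$. Its energy is at most $V$, and its amplitude is at most $c\sqrt V$ with $c$ independent of $\alpha$.
\end{proof}

\begin{lem}\label{lem:adm}
For $z\in\mathcal N$, the value $J^*(z)$ is the infimum of $J(\ell[z,v])$ over the admissible $v$ with compact support in $(0,\infty)$. Moreover, $J^*$ is continuous on $\mathcal N$.
\end{lem}

\begin{proof}
The infimum is at least $J^*(z)$. Let $u$ steer $x_0$ with $J(u)<J^*(z)+\eps$, and substitute $v=u-\bC x$ in \eqref{lin}. The plant input is then $u$, and
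\[
\dot x_b=(A_b-EC_b)x_b+B_by_p+E(u-\kappa\nu C_sx_s).
\]
Hence $x(t)\to0$. Choose $T$ such that $t\mapsto\bC e^{\bA t}x(T)$ has amplitude less than $1/2$ and energy less than $\eps$. These strict inequalities persist if $u$ is replaced on $[0,T]$ by a continuous $\tilde u$, close to $u$ in $L_2$, with $|\tilde u|<1$.

Now use $v=\chi\,(\tilde u-\bC x)$, where $\chi$ is continuous, takes values in $[0,1]$, has compact support in $(0,T)$, and equals one on $[\tau,T-\tau]$. Then $\ell[z,v]=\chi\tilde u+(1-\chi)\bC x$. As $\tau\to0$, the state converges uniformly on $[0,T]$ to the one produced by $\tilde u$. Since $|\bC x|<1/2$ near $0$ and near $T$, the signal $v$ is admissible for small $\tau$, with energy less than $J^*(z)+3\eps$.

A signal that is admissible for $z$ is admissible near $z$, and its cost is continuous. So $J^*$ is upper semicontinuous. Next let $z_n\to z$ in $\mathcal N$, and let $u_n$ be steering inputs with $J(u_n)\le J^*(z_n)+1/n$. A subsequence converges weakly in $L_2$ to some $u$ with $\|u\|_\infty\le1$ and $J(u)\le\liminf J^*(z_n)$. Take a contour in the open right half-plane that defines $\Pi$. For large $n$, identity \eqref{mom} holds for $(z_n,u_n)$ with the spectral projection defined by this same contour. The kernels converge in $L_2$, so \eqref{mom} holds for $(z,u)$. Lemma~\ref{lem:mom} gives $J^*(z)\le\liminf J^*(z_n)$.
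\end{proof}

Write $z\sim z'$ if the rational matrix $C_p(sI-A_p)^{-1}\begin{bmatrix}B_\theta&x_0\end{bmatrix}$ is the same for both pairs. Equivalent pairs have the same $\eta$, and the same $\ell[\cdot,v]$ for every $v$. By Lemma~\ref{lem:adm}, equivalent pairs in $\mathcal N$ have the same $J^*$. The term $\kappa Q$ in \eqref{Q} makes the equivalence class readable from the actuator command in an arbitrarily short time.

\begin{lem}\label{lem:id}
Let $v$ be continuous and piecewise linear. Suppose that, for each $i$, its derivative jumps by a nonzero multiple of $e_i$ at some time in $(0,\delta)$. If $\ell[z,v]=\ell[z',v]$ on $[0,\delta]$, then $z\sim z'$.
\end{lem}

\begin{proof}
On $[0,\delta]$ both plants have the same input $u=\bC x+v$, where $\bC x$ is $C^1$. The difference of the two signals $\bC_{(1)}x$ vanishes there. This difference is the zero-state response to $y_p-y_p'$ of
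\[
G(s)=C_{b(1)}(sI-A_b)^{-1}B_b+\kappa Q(s).
\]
It is therefore the output $c\xi$ of a linear system $\dot\xi=F\xi+Hu$ formed by the two plants and $G$.

If a row $c'$ satisfies $c'\xi\equiv0$ on $[0,\delta]$, then $c'Hu=-c'F\xi$ is $C^1$. The jumps of $\dot u$ force $c'H=0$, and so $c'F\xi\equiv0$. By induction, $cF^jH=0$ and $cF^j\xi(0)=0$ for all $j\ge0$. Thus $G$ annihilates the difference of the two matrices that define $\sim$.

Multiply a column of this difference by the characteristic polynomials of $A_b$ and of the two plants. The result is a polynomial vector $p$ of degree less than $d$, and
\[
p_0(s)+\kappa\sum_{k=1}^{n_y}p_{(k)}(s)(s+1)^{-kd}=0
\]
for some polynomial $p_0$. When expanded in powers of $s+1$, these terms involve disjoint sets of exponents. Hence $p=0$.
\end{proof}

The last lemma concerns the scalar deadzone. Its first item allows one to evaluate $\varphi$ in a channel that already carries an unknown signal.

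\begin{lem}\label{lem:dz}
\begin{enumerate}
\item For all real $g$ and $|l|\le1/2$,
\begin{equation}\label{offset}
\varphi\Big(l+g+\tfrac12\varphi(l+3g)+\tfrac12\varphi(l-3g)\Big)=\varphi(g).
\end{equation}
\item Every odd polynomial on $\reals^k$ is, uniformly on compact sets, a limit of linear combinations of functions $\xi\mapsto\varphi(w^\top\xi)$.
\end{enumerate}
\end{lem}

\begin{proof}
The argument on the left of \eqref{offset} equals $g+\frac12[\sat(3g+l)-\sat(3g-l)]$. The second term has modulus at most $1/2$, and it vanishes if $|g|\ge1/2$. If $|g|\le1/2$, both sides of \eqref{offset} are zero.

An odd polynomial is a linear combination of odd powers of linear forms. The functions $\varphi(\lambda t)=-\lambda\operatorname{sign}(t)\max(|t|-1/\lambda,0)$, $\lambda>0$, span the odd piecewise linear functions that vanish near zero. These approximate any odd power on a bounded interval.
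\end{proof}

\section{Main results}\label{sec:main}

We first show that the loop \eqref{cl} can execute a finite sequence of deadzone evaluations. We then choose this sequence so as to solve the robust problem.

\subsection{Realization of programs by linear filters}

A \emph{program} consists of numbers $\omega,\Delta>0$, times $0\le t_1\le\dots\le t_N$, rows $H_j\in\reals^{1\times n_y}$ with $H_j=0$ if $t_j>0$, and matrices $\Gamma_{jk}\in\reals^{m_a\times m_a}$ for $k<j$. Let $\beta$ be the piecewise linear hat function supported on $[0,2\Delta]$ with $\beta(\Delta)=1$. For a pair $z$, the values $f_j\in\reals^{m_a}$ of the steps and the output $v_z$ are defined by
\begin{equation}\label{prog}
f_j=\varphi\Big(\ell[z,v_z](t_j)+\nu H_j\eta(z)+\sum_{k<j}\Gamma_{jk}f_k\Big),\qquad
v_z(t)=\omega\sum_{j=1}^N\beta(t-t_j)f_j .
\end{equation}
The value $\ell[z,v_z](t_j)$ depends only on the steps with $t_k<t_j$. So \eqref{prog} is an explicit recursion, and its result is continuous in $z$. We call $\nu H_j\eta+\sum_k\Gamma_{jk}f_k$ the \emph{input} of step $j$.

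\begin{theorem}\label{th:real}
Let $Z\subset\Theta\times\reals^{n_p}$ be compact, and consider a program such that $v_z$ is admissible for every $z\in Z$. Let $Z_0\subset Z$ be a compact set on which $|H_j\eta|<1$ for all $j$. For every $\eps>0$, there exist filters $\mathcal R$ and $\AW$ such that:
\begin{enumerate}
\item the origin of the closed loop is locally exponentially stable for every $\theta\in\Theta$;
\item every $z\in Z$ is recovered, with $\|\sat(y_f)-\ell[z,v_z]\|_1\le\eps$ and $\|x-x[z,v_z]\|_\infty\le\eps$;
\item for $z\in Z_0$, one has $v_z=0$ and no actuator saturates.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\ell=\ell[z,v_z]$. By compactness, there is $\mu>0$ with $\|\ell\|_\infty\le1-2\mu$ on $Z$. Also, $\ell$ is Lipschitz in time, uniformly on $Z$, and $\ell(0)=0$. Let $R$ be a large integer. Constants in $O(\cdot)$ are independent of $R$, of time and of $z$.

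\medskip\noindent\emph{Step 1: a compensator with delays.}
Give each step $j$ a set $S_j$ of $R$ labels. To each label $a\in S_j$ assign a time
\[
\tau_a\in\Big(t_j+\frac{j-1}{NR},\ t_j+\frac{j}{NR}\Big),
\]
in such a way that all the $\tau_a$ are linearly independent over $\mathbb Q$. The times of step $k$ precede those of step $j$ when $k<j$. Choose $0<w\le R^{-3}$ smaller than the distance between any two distinct numbers of the form $\tau_a+\tau_b-\tau_c$. These numbers include the $\tau_a$. The intervals $[\tau_a,\tau_a+w]$ are called \emph{slots}. Let $\sigma$ be the continuous trapezoid supported on $[0,w]$ that equals one on $[w/R,w-w/R]$. Define
\[
h(t)=\sum_j\sum_{a\in S_j}H_j\,\sigma(t-\tau_a),\qquad
D=\frac1R\sum_{k<j}\ \sum_{b\in S_j,\,c\in S_k}\Gamma_{jk}\,\delta_{\tau_b-\tau_c},
\]
where $\delta_\tau$ is the Dirac mass at $\tau$. All the delays in $D$ are positive, $\|h\|_1=O(R^{-2})$, and $D$ has total variation $O(R)$. We first study \eqref{cl} with
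\begin{equation}\label{ideal}
r=q*y_p,\quad v_{aw}=K*\psi,\qquad\text{where}\quad q=\dot h,\quad K=D+\frac{\omega}{Rw}\,\beta I .
\end{equation}

Suppose that $\psi$ vanishes outside the slots. The term $(b,c)$ of $D$ moves slot $a$ to the interval starting at $\tau_a+\tau_b-\tau_c$. If $a=c$, this is slot $b$. If $a\ne c$, then $c\notin\{a,b\}$. By rational independence, the starting point is then not the start of a slot, and it determines $c$ and the unordered pair $\{a,b\}$. The choice of $w$ therefore gives
\begin{align}
(D*\psi)(\tau_b+\tau)&=\sum_{k<j}\Gamma_{jk}\,\frac1R\sum_{c\in S_k}\psi(\tau_c+\tau)&&(b\in S_j,\ 0\le\tau\le w),\label{mainlobe}\\
|(D*\psi)(t)|&\le\frac2R\max_{j,k}|\Gamma_{jk}|\,\sup|\psi|&&(t\text{ outside the slots}).\label{sidelobe}
\end{align}

\medskip\noindent\emph{Step 2: an integral equation.}
Let $g(t)=\begin{bmatrix}C_p&0&0\end{bmatrix}e^{\bA t}$. Since $\dot h*g=hg(0)+h*\dot g$, we have $\|q*g\|_1=O(R^{-2})$, uniformly on $\Theta$, for every $q$ with $\|q-\dot h\|_1\le R^{-2}$. For large $R$, the linear loop closed by $r=q*y_p$ thus has $L_1$ gain less than $1/2$. A Neumann series gives
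\begin{equation}\label{r}
r=\varrho_q\,x(0)+(\varrho_q\bB)*(\psi+v_{aw}),\qquad \|\varrho_q\|_1=O(R^{-2}).
\end{equation}
Substitution in \eqref{cl} yields
\begin{equation}\label{volt}
y_f=y^0_q+\mathcal M*\varphi(y_f),\qquad \mathcal M=K+G_q+G_q*K .
\end{equation}
Here $y^0_q$ is bounded and continuous with $y^0_q(0)=0$, and $G_q\in L_1\cap L_\infty$. In these norms both depend continuously on $q\in L_1$, uniformly on $Z$.

For the kernels \eqref{ideal}, $\mathcal M$ has no atom at zero. Hence $\int e^{-\alpha t}\,d|\mathcal M|(t)\le1/2$ for large $\alpha$. Since $\varphi$ is $1$-Lipschitz, \eqref{volt} is a contraction in the norm $\sup_t e^{-\alpha t}|y_f(t)|$. It has a unique solution, which is continuous.

\medskip\noindent\emph{Step 3: this solution follows the program.}
Integration by parts gives $r=h\eta+h*\dot y_p$. Put
\[
\tilde v=\frac{\omega}{Rw}\,\beta*\psi,\qquad \tilde\ell=\bC x+\tilde v+\nu\,(h*\dot y_p),\qquad\text{so that}\qquad y_f=\tilde\ell+\nu h\eta+D*\psi .
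\]
Let $T^*\in(0,\infty]$ be the first time at which $|\tilde\ell|=1-\mu$. The following estimates are on $[0,T^*)$.

Define recursively $\gamma_j=1+\max_Z|H_j\eta|+\sum_{k<j}|\Gamma_{jk}|\gamma_k$. Take $R$ so large that $(2/R)\max|\Gamma_{jk}|\max\gamma_j\le\mu/2$. Then
\begin{equation}\label{apriori}
|\psi|\le\gamma_j\ \text{ on the slots of step }j,\qquad |y_f|\le1-\mu/2\ \text{ and }\ \psi=0\ \text{ outside the slots}.
\end{equation}
This follows by induction over time intervals whose length is the smallest delay in $D$. On each interval $D*\psi$ involves only earlier values of $\psi$, so \eqref{mainlobe}, \eqref{sidelobe} and $|\varphi(y)|\le|y|$ give \eqref{apriori}.

Thus $\psi$, $D*\psi$, $\tilde v$ and $h\eta$ are $O(1)$. Since $|\dot y_p|=O(1+|x|)$, $\|h\|_1=O(R^{-2})$ and $\bA$ is Hurwitz, we obtain $x=O(1)$ and $h*\dot y_p=O(R^{-2})$. Moreover, $\psi$, $D*\psi$ and $h\eta$ have $L_1$ norms $O(R^2w)=O(1/R)$. Comparing \eqref{cl} with \eqref{lin} gives
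\begin{equation}\label{compare}
|\tilde\ell(t)-\ell(t)|=O\Big(\frac1R+\sup_{[0,t]}|\tilde v-v_z|\Big).
\end{equation}

We claim that $\psi(\tau_a+\tau)=f_j+O(1/R)$ whenever $a\in S_j$ and $\sigma(\tau)=1$. Assume this for all steps before $j$, and let $t\le t_j+2/R$. A step $k$ with $t\le t_k+2/R$ contributes $O(1/R)$ to both $\tilde v(t)$ and $v_z(t)$, because $\beta$ is Lipschitz and vanishes on $(-\infty,0]$. Any other step has $k<j$, and its slots end before $t$. The mean of $\psi$ on each of them is $f_k+O(1/R)$, by the induction hypothesis and \eqref{apriori}. So its contributions to $\tilde v(t)$ and $v_z(t)$ differ by $O(1/R)$. By \eqref{compare}, $\tilde\ell=\ell(t_j)+O(1/R)$ on the slots of step $j$. The claim for $j$ now follows from \eqref{mainlobe} and \eqref{prog}.

With the claim proved for every step, the same comparison gives $\tilde v-v_z=O(1/R)$ and $\tilde\ell-\ell=O(1/R)$ on all of $[0,T^*)$. Hence $T^*=\infty$ for large $R$. The signals $\tilde v$ and $v_z$ are supported in a fixed interval, so $\|\tilde v-v_z\|_1=O(1/R)$.

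Let $z\in Z_0$. Since $\ell(0)=0$ and $\|\ell\|_\infty<1$, induction in \eqref{prog} gives $f_j=0$ for all $j$. The function $h$ is supported in $[0,2/R]$, where $\tilde\ell=O(1/R)$. So $\|\tilde\ell+\nu h\eta\|_\infty$ is bounded by a constant less than one on $Z_0$ when $R$ is large. Induction over time gives $\psi\equiv0$, and the same bound holds for $\|y_f\|_\infty$.

\medskip\noindent\emph{Step 4: finite-dimensional filters.}
Fix $R$ and $w$. Impulse responses of filters are dense in $L_1$, so choose such responses $q_n\to\dot h$ and $\beta_n\to\beta$ in $L_1$. Let $D_n$ be obtained from $D$ by replacing each delay $e^{-s\tau}$ by $(1+s\tau/n)^{-n}$. The latter is the transform of a probability density with mean $\tau$ and variance $\tau^2/n$. Let $\mathcal R$ and $\AW$ have impulse responses $q_n$ and $K_n=D_n+\omega(Rw)^{-1}\beta_nI$. Denote by $y_n$ and $\mathcal M_n$ the corresponding solution and kernel in \eqref{volt}, and keep $y_f$ and $\psi$ for the solution of Step~3.

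The signal $\psi$ has compact support. By \eqref{mainlobe} and \eqref{apriori}, it is Lipschitz on $\reals$, uniformly in $z$. Therefore
\[
\epsilon_n=\sup_{z\in Z}\big\|y^0_{q_n}-y^0_{\dot h}+(\mathcal M_n-\mathcal M)*\psi\big\|_\infty\longrightarrow0 .
\]
The norms $\|\mathcal M_n\|_1$ are bounded. Since $(1+\alpha\tau/n)^{-n}\le(1+\alpha\tau)^{-1}$, one value of $\alpha$ gives $\int e^{-\alpha t}|\mathcal M_n|\,dt\le1/2$ for all large $n$. Let $T$ be later than all slots. The contraction estimate gives $|y_n-y_f|\le2e^{\alpha T}\epsilon_n$ on $[0,T]$. Consequently,
\[
y^0_{q_n}+\mathcal M_n*\big(\mathbf 1_{[0,T]}\,\varphi(y_n)\big)
\]
converges to $y_f$ uniformly on $[0,\infty)$ and on $Z$. This function equals $y_n$ on $[0,T]$. By \eqref{apriori}, it is unsaturated after $T$ when $n$ is large. It then solves the equation of $y_n$, and so equals $y_n$ everywhere. Thus there is no saturation after $T$, and item 3 holds.

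Near the origin the loop is linear and $\AW$ receives no input. Step~2 and the small-gain theorem show that this linear loop is exponentially stable for every $\theta$. This proves item 1. As the loop is linear after $T$, every $z\in Z$ is recovered.

Finally, $\psi_n=\varphi(y_n)$ converges to $\psi$ in $L_1$, and $\|D_n\|_1=O(R)$. For large $n$, Step~3 thus gives $\|\psi_n+K_n*\psi_n-v_z\|_1=O(1/R)$, and \eqref{r} gives $\|r\|_1=O(1/R)$. These two signals drive the stable equation for $x-x[z,v_z]$, which is therefore $O(1/R)$ in $L_1$ and in $L_\infty$. Since
\[
\sat(y_n)-\ell=\bC\,(x-x[z,v_z])+\nu r+(\psi_n+K_n*\psi_n-v_z),
\]
item 2 follows by taking first $R$ and then $n$ large.
\end{proof}

\subsection{Robust design}

We can now state the main result. The set $\mathcal Y$ consists of the initial measurements for which the baseline is to be left in charge. It may be $\{0\}$.

\begin{theorem}\label{th:main}
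Let Assumption~\ref{as} hold, and fix any $\nu\neq0$. Let $\mathcal K\subset\mathcal N$ be compact, and let $\mathcal Y\subset\reals^{n_y}$ be nonempty, compact, convex and symmetric. Suppose that
\begin{equation}\label{hyp}
z=(\theta,x_0)\in\mathcal K\ \text{ and }\ \eta(z)\in\mathcal Y\quad\Longrightarrow\quad x_0\in\mathcal L(\theta).
\end{equation}
For every $\eps>0$, there exist filters $\mathcal F$ and $\AW$, independent of $\theta$, such that the loop \eqref{plant}, \eqref{aug}, with $x_b$ and the filters initially at rest, has the following properties:
\begin{enumerate}
\item the origin is locally exponentially stable for every $\theta\in\Theta$, and every $z\in\mathcal K$ is recovered;
\item if $z\in\mathcal K$ and $\dist(\eta(z),\mathcal Y)\ge\eps$, then
\[
\int_0^\infty\sat(y_f)^\top W\sat(y_f)\,dt\le J^*(z)+\eps ;
\]
\item if $z\in\mathcal K$ and $\eta(z)\in\mathcal Y$, then no actuator saturates and $(x_p,x_b)$ stays within $\eps$ of the baseline response. It equals that response if $B_\theta\nu=0$.
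\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z=\mathcal K\cup(-\mathcal K)$, $\zeta(z)=\dist(\eta(z),\mathcal Y)$ and $Z_0=\{z\in Z:\zeta(z)=0\}$. By \eqref{hyp} and compactness, we can fix $\kappa>0$ so small that, on $Z_0$, the signal $v=0$ is admissible and the $(x_p,x_b)$ part of $x[z,0]$ is within $\eps/2$ of the baseline response. There is then $\rho\in(0,\eps)$ such that $v=0$ is admissible for all $z\in Z$ with $\zeta(z)\le\rho$.

\medskip\noindent\emph{Step 1: a continuous family of controls.}
Define
\[
m(z,v)=\max\Big\{0,\ \min\big\{1-\|\ell[z,v]\|_\infty,\ J^*(z)+\eps/4-J(\ell[z,v])\big\}\Big\}.
\]
By Lemma~\ref{lem:adm}, $m(\cdot,v)$ is continuous on $Z$ and constant on equivalence classes. The same lemma and compactness give finitely many signals $v_j$, compactly supported in $(0,\infty)$, with $\sum_jm(z,v_j)>0$ on $Z$. Let $\pi_j(z)=m(z,v_j)/\sum_km(z,v_k)$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, zero on $[0,\rho/2]$ and one on $[\rho,\infty)$. Put
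\[
c_j(z)=\tfrac12\,\chi(\zeta(z))\,\big(\pi_j(z)-\pi_j(-z)\big),\qquad v^1_z=\sum_jc_j(z)\,v_j .
\]
The functions $c_j$ are continuous, odd and constant on equivalence classes, and they vanish where $\zeta\le\rho/2$. The set $\{v:m(z,v)>0\}$ is convex, and $m(-z,-v)=m(z,v)$. Together with the choice of $\rho$, this shows that the family $v_z=v^1_z$ satisfies
\begin{equation}\label{good}
\max_{z\in Z}\|\ell[z,v_z]\|_\infty<1,\qquad J(\ell[z,v_z])<J^*(z)+\eps/2\quad\text{if }\zeta(z)\ge\rho .
\end{equation}
By compactness, \eqref{good} survives perturbations of the family that are uniformly small and supported in a fixed interval. Choose $\delta>0$ such that, on $[0,\delta]$, all $v_j$ vanish and $|\ell[z,0]|\le1/4$ for $z\in Z$.

\medskip\noindent\emph{Step 2: a probe.}
If $\eta\notin\mathcal Y$, there is a row $h$ with $\max_{y\in\mathcal Y}|hy|<1<h\eta$. By compactness, there are rows $h_1,\dots,h_L$, with $|h_ky|<1$ on $\mathcal Y$, such that the numbers
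\[
a_k(z)=\varphi(h_k\eta(z))
\]
are not all zero when $z\in Z$ and $\zeta(z)\ge\rho/2$. Divide $[0,\delta]$ into $Lm_a$ equal intervals indexed by $(k,i)$. Let $p_{ki}$ be the hat function on the corresponding interval, and set
\[
v^0_z=\lambda_0\sum_{k,i}a_k(z)\,p_{ki}\,e_i,\qquad \ell^0_z=\ell[z,v^0_z].
\]
Fix $\lambda_0>0$ so small that $v^0_z+v^1_z$ satisfies \eqref{good} and $|\ell^0_z(\delta)|\le1/2$.

\medskip\noindent\emph{Step 3: the coefficients can be computed from the probe.}
Let $\mathcal G$ be the family of functions on $Z$ formed by the $a_k$ and by
\begin{equation}\label{read}
z\mapsto\varphi\big(\ell^0_{z(i)}(t)+\lambda a_k(z)\big),\qquad t\in[0,\delta],\quad\lambda\in\reals,\quad 1\le i\le m_a,\quad 1\le k\le L .
\end{equation}
They are continuous and odd. Suppose that they all agree at $z$ and $z'$. If all $a_k$ vanish there, then $c_j(z)=c_j(z')=0$. Otherwise, taking $\lambda$ large in \eqref{read} shows that $\ell^0_z=\ell^0_{z'}$ on $[0,\delta]$. The two probes coincide, and Lemma~\ref{lem:id} applies because of the peaks of the hats. So $z\sim z'$, and again $c_j(z)=c_j(z')$.

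By the Stone--Weierstrass theorem, each $c_j$ is a uniform limit of polynomials in elements of $\mathcal G$. Since all these functions are odd, the polynomials may be replaced by their odd parts. By Lemma~\ref{lem:dz}, the $c_j$ are then uniformly approximated by finite sums
\[
\hat c_j=\sum_lw_{jl}\,\varphi(g_l),\qquad g_l\in\operatorname{span}\mathcal G .
\]
Let $\hat v_j$ be the piecewise linear interpolant of $v_j$ on a grid of step $\Delta$, where $\delta/(2Lm_a\Delta)$ is an integer. For good enough approximations, the family
\[
\hat v_z=v^0_z+\sum_j\hat c_j(z)\,\hat v_j
\]
satisfies \eqref{good}. It is piecewise linear on the grid and vanishes at zero. Hence
\[
\hat v_z(t)=\sum_{n\ge0}\hat v_z((n+1)\Delta)\,\beta(t-n\Delta),
\]
where the sum is finite, uniformly in $z$.

\medskip\noindent\emph{Step 4: the program.}
Use the following steps, sorted by time and, at equal times, in the order listed.
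\begin{enumerate}
\item[(a)] At time $0$, steps with inputs $\nu h_k\eta$. Since $\ell(0)=0$, the first components of their values are the $a_k$.
\item[(b)] For each function \eqref{read} occurring in some $g_l$, a step at time $t$ with input $\lambda a_ke_i$. The $i$th component of its value is used as that function.
\item[(c)] For each $l$, three steps at time $\delta$. The first two have inputs $\pm3g_le_1$. The third has input $g_le_1$ plus half the sum of the first two values. In view of \eqref{offset}, its first component is used as $\varphi(g_l)$.
\item[(d)] For each term of the last sum, a step at time $n\Delta$ with input $-\omega^{-1}\hat v_z((n+1)\Delta)$. This is a fixed linear combination of the $a_k$ if $n\Delta<\delta$, and of the $\varphi(g_l)$ otherwise.
\end{enumerate}
In (b)--(d), each input is formed from the values of earlier steps, so this is a program. The weights in (a)--(c) do not depend on $\omega$ and do not involve the steps (d). Also, for all vectors $l$ and $y$,
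\[
\omega\,\varphi(l-\omega^{-1}y)=y+\omega\big(\sat(l-\omega^{-1}y)-l\big).
\]

Let $\omega\to0$. Induction along the list of steps gives the following limits, uniformly on $Z$. The signal $\ell[z,v_z](t_j)$ tends to $\ell[z,\hat v_z](t_j)$, which equals $\ell^0_z(t_j)$ if $t_j\le\delta$. The values of the steps (a)--(c) stay bounded, and the components used tend to the indicated functions. For a step (d), $\omega f_j$ tends to $\hat v_z((n+1)\Delta)$. Thus $v_z\to\hat v_z$ uniformly, with supports in a fixed interval, and $v_z$ satisfies \eqref{good} for small $\omega$.

The nonzero rows $H_j$ are among the $h_k$, so $|H_j\eta|<1$ on $Z_0$. Apply Theorem~\ref{th:real} with a small tolerance and set $\mathcal F=\kappa Q+\mathcal R$. Item 1 follows. Item 2 follows from \eqref{good}, because $J$ is Lipschitz in the $L_1$ norm on signals bounded by one. Item 3 follows from the choice of $\kappa$ and Remark~\ref{rem:inv}.
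\end{proof}

\begin{cor}[Measured state]\label{cor:state}
Let $C_p=I$, and let $\mathcal Y\subset\bigcap_\theta\mathcal L(\theta)$ be nonempty, compact, convex and symmetric. Then the conclusions of Theorem~\ref{th:main} hold for every compact $\mathcal K\subset\mathcal N$, with item 3 valid on all of $\Theta\times\mathcal Y$.
\end{cor}

\begin{proof}
The compact set $\mathcal K\cup(\Theta\times\mathcal Y)$ lies in $\mathcal N$ and satisfies \eqref{hyp}.
\end{proof}

\begin{cor}[Measured output]\label{cor:out}
Let $\mathcal K\subset\mathcal N$ be a compact set on which $C_px_0\ne0$, and let $\eps>0$. There exist filters that make the origin locally exponentially stable for every $\theta$ and recover every $z\in\mathcal K$ with energy at most $J^*(z)+\eps$.
\end{cor}

\begin{proof}
Take $\mathcal Y=\{0\}$, and decrease $\eps$ so that $\eps\le\min_{\mathcal K}|\eta|$.
\end{proof}

\subsection{Remarks on feasibility and redundancy}

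Not every compact family of stabilizable plants admits a common linear stabilizer; see \cite{SHW} for a recent account in discrete time. With measured state, this is the only obstruction.

\begin{cor}\label{cor:iff}
Let $C_p=I$. The following statements are equivalent:
\begin{enumerate}
\item one linear time-invariant controller stabilizes \eqref{plant} without saturation for all $\theta\in\Theta$;
\item for every compact $\mathcal K\subset\mathcal N$, one strictly proper linear time-invariant controller with inputs $y_p$ and $\varphi(y_f)$ makes the origin locally exponentially stable for all $\theta\in\Theta$ and, started at rest, recovers $\mathcal K$.
\end{enumerate}
\end{cor}

\begin{proof}
Item 2 implies item 1 because $\varphi$ vanishes near the origin. Conversely, a sufficiently fast low-pass filter makes the controller strictly proper and preserves stability on the compact set $\Theta$. Use the result as the baseline, and apply Corollary~\ref{cor:state} with $\mathcal Y=\{0\}$.
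\end{proof}

The next theorem shows what redundancy contributes. Its first condition is strong input redundancy in the sense of \cite{Z09}.

\begin{theorem}\label{th:red}
Let Assumption~\ref{as} hold with $\Theta=\{\theta\}$ and $C_p=I$, and let $A_p$ have an eigenvalue with positive real part. The following statements are equivalent:
\begin{enumerate}
\item $\ker B_\theta\ne\{0\}$;
\item every compact subset of $\mathcal N(\theta)$ is recovered by a locally exponentially stable loop \eqref{plant}, \eqref{aug} whose plant response equals the baseline response for all sufficiently small $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If item 1 holds, take $\nu\in\ker B_\theta$ and use Corollary~\ref{cor:state} and Remark~\ref{rem:inv}.

Suppose now that $B_\theta$ is injective. Take a row $p$ with $p\Pi\ne0$, and let $k(t)=pe^{-A_pt}\Pi B_\theta$. This analytic function is not identically zero, by stabilizability. By Lemma~\ref{lem:mom}, the set $\mathcal N_+=\mathcal N(\theta)\cap\operatorname{im}\Pi$ is bounded, and
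\[
\sup_{x_0\in\mathcal N_+}px_0=\int_0^\infty|k(t)|\,dt .
\]
The baseline is strictly proper. So there is $t_0>0$ such that its command has amplitude at most $1/2$ on $[0,t_0]$ for all $x_0\in\mathcal N_+$.

Consider any loop \eqref{plant}, \eqref{aug} that preserves the plant response for small $x_0$. By injectivity it also preserves the command $y_f$. By linearity it does so for every $x_0$, up to the first saturation. If it recovers $x_0\in\mathcal N_+$, then \eqref{mom} gives
\[
px_0\le\int_0^\infty|k(t)|\,dt-\frac12\int_0^{t_0}|k(t)|\,dt .
\]
The right-hand side does not depend on the loop and is less than the supremum above. Some point of $\mathcal N_+$ is therefore recovered by no such loop.
\end{proof}

\begin{remark}[Scope]
The theorems identify the limits of the architecture and are not a practical design method. The filters have high order, gain and bandwidth, and no margin against noise or disturbances is quantified. The pulses are triggered by the initial measurement, so the results concern the section of the basin on which the controller and filters are at rest. This is also the initialization used in the simulations of \cite{ALT}.
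\end{remark}

\section{Illustrative examples}\label{sec:ex}

\subsection{Example 1 - An actuator of unknown sign}

Consider $\dot x_p=x_p+\begin{bmatrix}1&\theta\end{bmatrix}\sat(y_f)$, with $y_p=x_p$ and $\theta\in[-1,1]$. Then $\mathcal N(\theta)=(-1-|\theta|,\,1+|\theta|)$. Take the baseline $\dot x_b=-3x_b+y_p$, $y_f=-4x_be_1$. For every $\theta$, its unsaturated command is $-4x_0te^{-t}e_1$, so $\mathcal L(\theta)=(-e/4,e/4)$. Take $\nu=e_2$, which spans the kernel of the influence matrix for $\theta=0$.

By Corollary~\ref{cor:state}, one pair of filters recovers all pairs with $|x_0|\le0.99+|\theta|$. The states with $|x_0|\le0.67$ remain unsaturated, and for $\theta=0$ they keep the baseline response. In particular, $x_0=1.99$ is recovered both for $\theta=1$ and for $\theta=-1$, although the second actuator must then push in opposite directions.

No locally Lipschitz static feedback recovers even $x_0=1$ for both values. Indeed, at $x_p=1$ one of the two velocities $1+u_{(1)}\pm u_{(2)}$ is nonnegative. Nor can \cite[Theorem~3]{ALT} certify this state for both values. Its Lyapunov matrix for $\theta=0$ is the mean of the two vertex matrices, so the state would also be certified for $\theta=0$, whereas $1\notin\mathcal N(0)$.

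\subsection{Example 2 - Satellite formation}

In the satellite model of \cite{ALT}, with symmetrized saturation, $A_p$ is nilpotent and the controller is strictly proper. Feasibility of the robust conditions of that paper gives Assumption~\ref{as} for the thruster faults considered there. Lemma~\ref{lem:mom} with $u=0$ gives $\mathcal N(\theta)=\reals^2$ and $J^*=0$. With position measurement alone, Corollary~\ref{cor:out} recovers any compact set of states with nonzero position error, for all these faults and with arbitrarily small energy $J$. If the relative velocity is also measured, Corollary~\ref{cor:state} recovers every compact set.

\section{Conclusion}\label{sec:con}

This paper characterized the basin and the energy attainable by linear dynamic allocation and linear anti-windup of unrestricted order, for a strictly proper, robustly stabilizing baseline and compensators initially at rest. With measured state, one design approaches the null controllable region of each plant in a compact uncertain family. Away from the set left to the baseline, it also approaches the minimum energy of each plant. For a known exponentially unstable plant, redundancy is exactly what permits recovery without any change in the small-signal response. Questions left open are the order needed for a given accuracy, the initial states in $\ker C_p$ under output measurement, and the largest admissible disturbance.

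\end{document}
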